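# A short proof of a convergence theorem for variational inclusions with a general $H$-monotone operator

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the theorem of Xia and Huang on the convergence of a proximal iteration for variational inclusions in Banach spaces whose modulus of smoothness satisfies $\rho_B(t)\le Ct^2$. An algebraic identity replaces the inequalities for the duality mapping on which the original proof depends, and the only result quoted is the contraction principle. Under the same monotonicity, accretivity and Lipschitz assumptions, the argument gives linear convergence in any real Banach space, provided that the constants satisfy one explicit inequality. In a nonzero space, the hypotheses of Xia and Huang imply this inequality.

*Keywords:* Variational inclusion; General $H$-monotone operator; Proximal mapping; Strongly accretive mapping; Contraction principle

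## 1. Introduction

Variational inclusions provide a common formulation for many problems of optimization and equilibrium. A standard way to solve one is to rewrite it as a fixed point equation by means of a resolvent, and then to iterate. In a Hilbert space, the required contraction estimate comes from expanding a square. In a Banach space, this expansion is usually replaced by an inequality that depends on the smoothness of the norm.

Fang and Huang [1] developed the resolvent method for $H$-monotone operators in Hilbert spaces. Xia and Huang [2] extended it to operators from a Banach space $B$ into its dual, and multi-valued problems of this type were later studied in [3]. The main result of [2], Theorem 3.4, gives conditions for the unique solvability of $0\in A(u)+M(g(u))$ and for the convergence of a proximal iteration when $\rho_B(t)\le Ct^2$. Its one nonelementary step is a Lipschitz estimate for $I-g$, which rests on a bound, quoted from Alber [4], for the increments of the duality mapping in terms of $\rho_B$. One can estimate $I-g$ by Xu's inequality [5] instead. This again quotes a theorem on the geometry of $B$, and the constant in that theorem must then be related to $C$; see Sipoş [6, Section 4] for a computation of this kind.

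A separate line of work shows that equations with a Lipschitz strongly accretive operator can be solved iteratively with no smoothness assumption; see Liu [7], Sastry and Babu [8], Chidume [9] and Kang et al. [10]. The idea there is to apply accretivity at the new iterate rather than at the old one. For arbitrary norms in finite dimensions, Davydov et al. [11, Lemma 19] estimate the Lipschitz constant of $I-g$ by a different method, using Jacobians and logarithmic norms.

In this paper, we use the idea of [7,8] to remove the geometric step from the theorem of Xia and Huang. If $g$ is $k$-strongly accretive and $\delta$-Lipschitz continuous, one identity shows that $I-g$ is Lipschitz continuous with constant $(1+\delta^2)/(1+k)$ in every real Banach space. Our observation is that, under the hypotheses of [2], this elementary constant is always smaller than the one obtained there from smoothness. The full theorem follows, with a smaller contraction factor. The fixed point formulation and the estimate for the proximal mapping are those of [1,2], and we include their short proofs.

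## 2. Preliminaries

Throughout, $B$ is a real Banach space, $B^*$ is its dual, $\langle\cdot,\cdot\rangle$ is the pairing of $B^*$ with $B$, and $I$ is the identity on $B$. Given $A:B\to B^*$, $g:B\to B$ and $M:B\to 2^{B^*}$, the problem studied in [2] is to find $u\in B$ with

$$0\in A(u)+M(g(u)). \tag{2.1}$$

We use the following terminology.

**Definition 2.1.** Let $H:B\to B^*$ and $k,\beta>0$.

(i) $H$ is *monotone* if $\langle Hx-Hy,x-y\rangle\ge0$ for all $x,y\in B$. It is *strictly monotone* if, in addition, the inequality is strict for $x\ne y$.

(ii) $M$ is *$\beta$-strongly monotone* if $\langle a-b,x-y\rangle\ge\beta\|x-y\|^2$ whenever $a\in M(x)$ and $b\in M(y)$. It is *monotone* if this holds with $0$ in place of $\beta$.

(iii) $M$ is *general $H$-monotone* if it is monotone and $(H+\lambda M)(B)=B^*$ for all $\lambda>0$.

(iv) $g$ is *$k$-strongly accretive* if, for each pair $x,y\in B$, some $j\in B^*$ satisfies

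$$\|j\|=\|x-y\|,\qquad \langle j,x-y\rangle=\|x-y\|^2,\qquad \langle j,g(x)-g(y)\rangle\ge k\|x-y\|^2.$$

(v) A mapping $F$ from $B$ into $B$ or $B^*$ is *$L$-Lipschitz continuous*, where $L\ge0$, if $\|Fx-Fy\|\le L\|x-y\|$ for all $x,y\in B$.

The *modulus of smoothness* of $B$ is

$$\rho_B(t)=\sup\left\{\frac{\|x+y\|+\|x-y\|}{2}-1:\ \|x\|=1,\ \|y\|=t\right\},\qquad t>0.$$

We use Banach's contraction principle in this form: if $T:B\to B$ is $\mu$-Lipschitz continuous with $\mu<1$, then $T$ has exactly one fixed point $u$, and $\|T^nu_0-u\|\le\mu^n\|u_0-u\|$ for all $u_0\in B$ and $n\ge0$.

The next estimate replaces the inequalities quoted in [2]. It is a two-point form of the argument of [7,8].

**Proposition 2.1.** *If $g:B\to B$ is $k$-strongly accretive and $\delta$-Lipschitz continuous, then $I-g$ is Lipschitz continuous with constant $\dfrac{1+\delta^2}{1+k}$.*

**Proof.** Fix $u,v\in B$ and put $w=u-g(u)+g(v)$. Then

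$$w-v+g(w)-g(v)=u-v+g(w)-g(u). \tag{2.2}$$

Moreover, $\|g(w)-g(u)\|\le\delta\|w-u\|=\delta\|g(u)-g(v)\|\le\delta^2\|u-v\|$. Let $j$ be the functional given by Definition 2.1(iv) for the pair $w,v$. Applying $j$ to (2.2), we get

$$(1+k)\|w-v\|^2\le\langle j,\,u-v+g(w)-g(u)\rangle\le(1+\delta^2)\|w-v\|\,\|u-v\|.$$

Since $w-v=(I-g)(u)-(I-g)(v)$, the assertion follows. □

## 3. Main results

We begin with the proximal mapping of [2].

**Theorem 3.1.** *Let $H:B\to B^*$ be monotone, let $M:B\to2^{B^*}$ be $\beta$-strongly monotone, and let $\lambda>0$ satisfy $(H+\lambda M)(B)=B^*$. Then the proximal mapping*

$$R_M^H=(H+\lambda M)^{-1}:B^*\to B$$

*is everywhere defined, single-valued and Lipschitz continuous with constant $1/(\lambda\beta)$.*

**Proof.** It is everywhere defined by the range assumption. If $x^*\in Hx+\lambda M(x)$ and $y^*\in Hy+\lambda M(y)$, the two monotonicity assumptions give

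$$\lambda\beta\|x-y\|^2\le\langle x^*-y^*,x-y\rangle\le\|x^*-y^*\|\,\|x-y\|.$$

Hence $\|x-y\|\le\|x^*-y^*\|/(\lambda\beta)$. This is the Lipschitz estimate, and the case $x^*=y^*$ gives single-valuedness. □

The iteration of Xia and Huang is therefore well defined under these assumptions.

**Algorithm 3.1** ([2])**.** Choose $u_0\in B$ and set $u_{n+1}=T(u_n)$ for $n\ge0$, where

$$T(u)=u-g(u)+R_M^H[H(g(u))-\lambda A(u)]. \tag{3.1}$$

We first prove convergence with no assumption on the geometry of $B$.

**Theorem 3.2.** *Let $B$ be a real Banach space and $\lambda>0$. Suppose that*

(i) *$g:B\to B$ is $k$-strongly accretive and $\delta$-Lipschitz continuous;*

(ii) *$H:B\to B^*$ is monotone and $s$-Lipschitz continuous;*

(iii) *$M:B\to2^{B^*}$ is $\beta$-strongly monotone and $(H+\lambda M)(B)=B^*$;*

(iv) *$A:B\to B^*$ is $\alpha$-Lipschitz continuous.*

*If*

$$\mu:=\frac{1+\delta^2}{1+k}+\frac{s\delta+\lambda\alpha}{\lambda\beta}<1, \tag{3.2}$$

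*then problem (2.1) has exactly one solution $u$. For every $u_0\in B$, the sequence of Algorithm 3.1 satisfies $\|u_n-u\|\le\mu^n\|u_0-u\|$ for all $n\ge0$.*

**Proof.** By the definition of $R_M^H$,

$$T(u)=u\iff H(g(u))-\lambda A(u)\in H(g(u))+\lambda M(g(u))\iff 0\in A(u)+M(g(u)).$$

The mapping $H\circ g-\lambda A$ is $(s\delta+\lambda\alpha)$-Lipschitz continuous. By (3.1), Proposition 2.1 and Theorem 3.1, $T$ is therefore $\mu$-Lipschitz continuous. The contraction principle finishes the proof. □

We now deduce the theorem of Xia and Huang, with its original hypotheses and constants.

**Theorem 3.3** ([2, Theorem 3.4])**.** *Let $B$ be a uniformly smooth real Banach space, and suppose that $C>0$ satisfies $\rho_B(t)\le Ct^2$ for all $t>0$. Suppose that*

(i) *$g:B\to B$ is $k$-strongly accretive and $\delta$-Lipschitz continuous;*

(ii) *$H:B\to B^*$ is strictly monotone and $s$-Lipschitz continuous;*

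(iii) *$M:B\to2^{B^*}$ is general $H$-monotone and $\beta$-strongly monotone;*

(iv) *$A:B\to B^*$ is $\alpha$-Lipschitz continuous.*

*Write $\theta=\sqrt{1-2k+64C\delta^2}$, and assume that*

$$\beta-\alpha-\beta\theta>0,\qquad \lambda>\frac{s\delta}{\beta-\alpha-\beta\theta}. \tag{3.3}$$

*Then problem (2.1) has exactly one solution, and the sequence of Algorithm 3.1 converges strongly to it for every $u_0\in B$.*

**Proof.** The case $B=\{0\}$ is trivial, so let $B\ne\{0\}$. Rearranging (3.3) gives

$$\theta+\frac{s\delta+\lambda\alpha}{\lambda\beta}<1. \tag{3.4}$$

By Theorem 3.2, it suffices to show that $(1+\delta^2)/(1+k)<\theta$.

Definition 2.1(iv), applied to any two distinct points, gives $0<k\le\delta$. Taking $y=2x$ in the definition of $\rho_B(2)$ gives $1\le\rho_B(2)\le4C$. Together with (3.4), this yields

$$1-2k+16\delta^2\le\theta^2<1.$$

Thus $16\delta^2<2k\le2\delta$, so $0<k\le\delta<1/8$. Consequently,

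$$
\begin{aligned}
(1+k)^2\theta^2&\ge(1+k)^2(1-2k)+16\delta^2\\
&=1-3k^2-2k^3+16\delta^2\\
&\ge1+11\delta^2>(1+\delta^2)^2,
\end{aligned}
$$

as required. □

**Remark 3.1.** (1) The assumption on $\rho_B$ is used only to obtain $C\ge1/4$, by testing it on two collinear vectors. The proof uses no reflexivity, no differentiability of the norm, and no continuity or single-valuedness of the duality mapping.

(2) The contraction factor obtained in [2] is the left side of (3.4). The last proof shows that $\mu$ is strictly smaller whenever the hypotheses of Theorem 3.3 hold and $B\neq\{0\}$.

(3) Theorem 3.2 also covers cases outside Theorem 3.3. Let $B=\mathbb R^2$ with the maximum norm, so that $B^*=\mathbb R^2$ with the $\ell^1$ norm. Take $g(x)=x/2$, $H(x)=x$, $M(x)=\{x\}$ and any $\frac1{12}$-Lipschitz continuous $A:B\to B^*$. Then $k=\delta=1/2$, $s=2$ and $\beta=1$, so $\mu=\frac{11}{12}+\frac1\lambda<1$ for $\lambda>12$. Here $B$ is not smooth, and the restriction $\delta<1/8$ forced by the hypotheses of Theorem 3.3 fails as well.
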